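# A SHORT PROOF OF THE DYNAMIC PROGRAMMING PRINCIPLE FOR A MARKOV-SWITCHING JUMP-DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the dynamic programming principle of Azevedo, Pinheiro and Weber for a controlled Markov-switching jump-diffusion. As in their theorem, the problem is in weak formulation, the horizon and the intermediate time are deterministic, and the coefficients and rewards are Lipschitz in the state and bounded at the origin, uniformly in the other variables. We condition only on finitely many events of positive probability, and both halves of the principle follow from one estimate. The proof uses no regular conditional probabilities, uniqueness in law, measurable selection or approximation of controls. It needs no continuity in time or in the control variable.

**Keywords:** Stochastic optimal control, dynamic programming, weak formulation, jump-diffusion, Markov-switching.

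**AMS classification:** 93E20, 49L20, 60H10

## 1. INTRODUCTION

Many controlled systems are exposed at once to small fluctuations, sudden shocks and changes of regime. A natural model for them is a stochastic differential equation driven by a Brownian motion, a Lévy process and a finite Markov chain. The passage from such a model to a Hamilton-Jacobi-Bellman equation rests on the dynamic programming principle: the optimal reward is unchanged if everything earned after an intermediate time is replaced by the value function at that time.

For this model the principle is Theorem 3.3 of Azevedo, Pinheiro and Weber [1], and our purpose is to prove it by elementary means. The argument in [1] has two substantial inputs. One is a measurable selection theorem. The other is a pseudo-Markov property [1, Lemma 3.2], stated there without proof, which identifies the conditional future reward with the objective functional of a restarted problem. Claisse, Talay and Tan [4] explain why this property is delicate even for diffusions. Regular conditional probabilities interact badly with completed σ-fields, and the stochastic integrals have to be identified under each conditional measure.

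The established proofs for related models follow four main routes.

- Fleming and Souganidis [8], Yong and Zhou [14], and Bouchard and Touzi [3] combine a pseudo-Markov property with a covering of the state space.
- El Karoui and Tan [6] use martingale problems on a canonical space and measurable selection.
- Krylov [9] and, with jumps, Bondi and Priola [2] reduce the problem to piecewise constant controls.
- Li and Peng [11], and recently Song and Wang [13], work with essential suprema. The recursion is then short, but one must first show that the value function is deterministic. In [13] this takes a density theorem for controls and continuity of the reward in the control.

We bypass these steps with one observation. In the weak formulation, a control conditioned on a past event *of positive probability* is again a control. Its stochastic integrals are unchanged, because the new measure has a bounded density. Moreover, since the reward is Lipschitz in the initial state, finitely many such events suffice. The gap between the two rewards compared in the principle is then, up to a small error, a finite sum of nonnegative terms; see (6). Nonnegativity gives one inequality, and making every term small gives the other.

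The ingredients have precedents. Conditioning on an event of positive probability is how Ethier and Kurtz [7, Theorem 4.4.2] derive the Markov property from uniqueness for a martingale problem. Pasting nearly optimal controls along a partition is classical; see [14, Chapter 4], the closest earlier proof, and [3]. Our contribution is to use the first device in place of the pseudo-Markov property, so that one finite partition serves both inequalities. We know of no earlier proof along these lines.

Section 2 describes the problem and Section 3 contains the whole proof. Section 4 shows that the reduction to piecewise constant controls can fail under the hypotheses of [1], and Section 5 concludes. Appendix A, which the proof does not use, treats other conventions for the filtration.

## 2. SETUP AND PROBLEM FORMULATION

Fix $T>0$. The noise consists of three independent processes with prescribed laws:

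- an $M$-dimensional standard Brownian motion $W$;
- a Markov chain $\alpha$ on a finite set $S$, with generator $Q$;
- a Lévy process $\eta$ with independent components $\eta_1,\dots,\eta_K$, where $\eta_l$ has Lévy measure $\nu_l$ on $\mathbb R_0=\mathbb R\setminus\{0\}$ and compensated jump measure $\tilde J_l$.

Write $Y=(W,\eta)$. Let $e^{-t\psi(\lambda)}$ be the characteristic function of an increment of $Y$ over a time $t$, and put $G_\lambda=Q-\psi(\lambda)\,\mathrm{Id}$. Statements about random variables and paths are understood almost surely, and $\|\cdot\|_2$ is the $L^2(P)$ norm.

We make the following assumptions.

**(H1)** The control set $U$ is a nonempty Polish space.

**(H2)** The maps $f(t,x,a,u)\in\mathbb R^N$, $g(t,x,a,u)\in\mathbb R^{N\times M}$, $h_l(t,x,a,u,z)\in\mathbb R^N$, $L(t,x,a,u)\in\mathbb R$ and $\Psi(T,x,a)\in\mathbb R$ are Borel. There is a constant $C$ such that every $\varphi\in\{f,g,h,L,\Psi\}$ satisfies
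$$|\varphi(x)-\varphi(x')|\le C|x-x'|,\qquad |\varphi(0)|\le C\qquad(x,x'\in\mathbb R^N)$$
for all values of $(t,a,u)$. For $h=(h_1,\dots,h_K)$ the norm is given by $|h|^2=\sum_l\int|h_l(z)|^2\nu_l(dz)$.

These are assumptions (A1)-(A2) of [1], with uniform continuity weakened to measurability.

Let $s\in[0,T)$ and $a\in S$. A *weak admissible control* starting from regime $a$ at time $s$ is a tuple $(\Omega,\mathcal F,\mathbb F,P,W,\alpha,\eta,u)$ such that:

(i) $(\Omega,\mathcal F,P)$ is a complete probability space, and the filtration $\mathbb F=\{\mathcal F_t\}_{t\in[s,T]}$ is right-continuous and contains the null sets;

(ii) $(Y,\alpha)$ is càdlàg and adapted, $Y(s)=0$, $\alpha(s)=a$, and
$$E\big[e^{\mathrm i\langle\lambda,Y(t')-Y(t)\rangle}I_{\{\alpha(t')=b\}}\,\big|\,\mathcal F_t\big]=\big(e^{(t'-t)G_\lambda}\big)_{\alpha(t),b}\tag{1}$$
for all $s\le t\le t'\le T$, $\lambda\in\mathbb R^{M+K}$ and $b\in S$;

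(iii) $u$ is a predictable $U$-valued process.

We abbreviate the tuple to $u$ and write $u\in\mathcal U_a^w[s,T]$. As in [1], the probability space and the filtration are part of the control.

This definition spells out two conventions that are implicit in [1]. First, (1) says that $W$, $\alpha$ and $\eta$ are independent and have their prescribed dynamics *relative to* $\mathbb F$; see also Lemma A.1. Second, [1] makes the integrands predictable by writing $u(t_-)$, whereas we take $u$ itself to be predictable. Section 3 applies unchanged if only left limits of adapted processes are admitted, since its two operations on controls preserve that form.

The state equation is
$$dX(t)=f\,dt+g\,dW(t)+\sum_{l=1}^K\int_{\mathbb R_0}h_l(z)\,\tilde J_l(dt,dz),\tag{2}$$
with the coefficients evaluated at $(t,X(t_-),\alpha(t_-),u(t))$.

Apart from the construction of the Itô integrals, the only result of stochastic analysis needed for the proof is Picard's theorem for Lipschitz equations [10, Theorem 3.1]. It states that for each control, each $r\in[s,T]$ and each $\xi\in L^2(\mathcal F_r;\mathbb R^N)$, equation (2) has a unique càdlàg adapted solution $X_{r,\xi}$ on $[r,T]$ with $X_{r,\xi}(r)=\xi$, and that $E\sup_t|X_{r,\xi}(t)|^2<\infty$.

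The reward collected along this solution is the random variable
$$R(r,\xi)=\int_r^TL\big(t,X_{r,\xi}(t),\alpha(t),u(t)\big)\,dt+\Psi\big(T,X_{r,\xi}(T),\alpha(T)\big).\tag{3}$$
The objective functional and the value function are
$$J(s,y,a;u)=E[R(s,y)],\qquad V(s,y,a)=\sup_{u\in\mathcal U^w_a[s,T]}J(s,y,a;u),\tag{4}$$
with $V(T,y,a)=\Psi(T,y,a)$.

## 3. DYNAMIC PROGRAMMING PRINCIPLE

Assume (H1)-(H2) throughout. We begin with the usual Gronwall estimate.

**Lemma 3.1.** *There is a constant $\kappa=\kappa(C,T)$ such that, for every control, every $r$ and all $\xi,\xi'\in L^2(\mathcal F_r;\mathbb R^N)$,*
$$E|R(r,\xi)-R(r,\xi')|\le\kappa\|\xi-\xi'\|_2,\qquad E|R(r,0)|\le\kappa .$$
*In particular, $V$ is finite and $V(r,\cdot,a)$ is $\kappa$-Lipschitz.*

*Proof.* Let $D(t)=\|X_{r,\xi}(t)-X_{r,\xi'}(t)\|_2^2$ and $D_0(t)=\|X_{r,0}(t)\|_2^2$. The Cauchy-Schwarz inequality, the Itô isometries and (H2) give, with $c=6C^2(T+2)$,
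$$D(t)\le4\|\xi-\xi'\|_2^2+c\int_r^tD(t')\,dt',\qquad D_0(t)\le c\int_r^t\big(1+D_0(t')\big)\,dt'.$$
Apply Gronwall's lemma, and then (H2) for $L$ and $\Psi$. The bounds do not depend on the control, so they pass to the supremum in (4). ∎

Next we compare solutions on different spaces. We say that a control $u'$ *copies* a control $u$ on $[t_0,t_1]$ through a measurable map $\pi:\Omega'\to\Omega$ if:

(a) $P'\circ\pi^{-1}\le cP$ for some constant $c$, and $\pi^{-1}(\mathcal F_t)\subset\mathcal F'_t$ for $t\in[t_0,t_1]$;

(b) $Y'$ and $Y\circ\pi$ have the same increments on $[t_0,t_1]$, $\alpha'=\alpha\circ\pi$ on $[t_0,t_1]$, and $u'=u\circ\pi$ on $(t_0,t_1]$.

**Lemma 3.2.** *If $u'$ copies $u$ on $[t_0,t_1]$ through $\pi$, then $X'_{t_0,\xi\circ\pi}=X_{t_0,\xi}\circ\pi$ on $[t_0,t_1]$ for every $\xi\in L^2(\mathcal F_{t_0};\mathbb R^N)$.*

*Proof.* Elementary integrands are finite linear combinations of terms $I_BI_{(t,t']}$ or $I_BI_{(t,t']}I_\Gamma(z)$, with $B\in\mathcal F_t$ and $\Gamma$ bounded away from $0$. Their integrals are computed path by path from the increments of $Y$. For them, integration therefore commutes with composition by $\pi$.

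By (a), composition preserves predictability and is continuous in the $L^2$ norms of both integrands and integrals. By density and the Itô isometries, it commutes with the integration of every square-integrable predictable integrand. Hence $X_{t_0,\xi}\circ\pi$ solves (2) for $u'$, and uniqueness gives the claim. ∎

We need two operations on controls. Fix $u\in\mathcal U_a^w[s,T]$ and $r\in[s,T)$.

**Lemma 3.3 (Cutting).** *Let $A\in\mathcal F_r$ satisfy $P(A)>0$ and $\alpha(r)=b$ on $A$. Equip $A$ with the trace σ-fields and the measure $P(\cdot\,|A)$, and restrict $Y-Y(r)$, $\alpha$ and $u$ to $[r,T]\times A$. This defines a control $u_A\in\mathcal U_b^w[r,T]$. If $\xi\in L^2(\mathcal F_r;\mathbb R^N)$ equals a constant $x$ on $A$, then*
$$J(r,x,b;u_A)=E[R(r,\xi)\,|\,A].$$

*Proof.* Condition (1) for $u_A$ says that two random variables have equal integrals over every $B\in\mathcal F_t$ contained in $A$. This is a special case of (1) for $u$. The remaining conditions are inherited. Finally, $u_A$ copies $u$ on $[r,T]$ through the inclusion $A\to\Omega$, with $c=1/P(A)$, so Lemma 3.2 gives the formula. ∎

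**Lemma 3.4 (Pasting).** *Let $A_1,\dots,A_m\in\mathcal F_r$ partition $\Omega$, with $P(A_k)>0$ and $\alpha(r)=a_k$ on $A_k$. Let $v_k\in\mathcal U^w_{a_k}[r,T]$. Then there is a control $\hat u\in\mathcal U_a^w[s,T]$ that copies $u$ on $[s,r]$ through a measure-preserving map $\pi$ and satisfies*
$$J(r,x,a_k;\hat u_{\pi^{-1}A_k})=J(r,x,a_k;v_k)\qquad\text{for all }x\text{ and }k.$$

*Proof.* Mark the components of $v_k$ with the index $k$. Give $\Omega\times\Omega_1\times\dots\times\Omega_m$ the completed product measure, let $\pi$ be the first projection, and regard all objects as defined on the product. Put
$$(\hat Y,\hat\alpha,\hat u)(t)=\begin{cases}(Y(t),\alpha(t),u(t))&\text{if }t\le r,\\ (Y(r)+Y_k(t),\alpha_k(t),v_k(t))&\text{on }A_k,\text{ if }t>r.\end{cases}$$
These processes are adapted, and $\hat u$ is predictable, for the filtration
$$\mathcal G_t=\mathcal F_{t\wedge r}\otimes\mathcal F^1_{t\vee r}\otimes\dots\otimes\mathcal F^m_{t\vee r}.$$

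We check (1) for $\{\mathcal G_t\}$. The factors are independent, so for $t'\le r$ it is (1) for $u$, and for $t\ge r$ it is, on each $A_k\in\mathcal G_t$, (1) for $v_k$. For $t<r<t'$, condition first on $\mathcal G_r$ and use $e^{(r-t)G_\lambda}e^{(t'-r)G_\lambda}=e^{(t'-t)G_\lambda}$.

To pass to the usual augmentation of $\{\mathcal G_t\}$, integrate (1) at times $t_n\downarrow t$ over a set of $\mathcal G_{t+}$ and apply bounded convergence. Thus $\hat u\in\mathcal U_a^w[s,T]$.

By construction $\hat u$ copies $u$ on $[s,r]$. Also, $\hat u_{\pi^{-1}A_k}$ copies $v_k$ on $[r,T]$ through the projection onto $\Omega_k$, which is measure-preserving by independence. Lemma 3.2 gives the formula. ∎

**Theorem 3.5 (Dynamic programming principle).** *Assume (H1)-(H2). For all $(s,y,a)\in[0,T]\times\mathbb R^N\times S$ and all $r\in[s,T]$,*
$$V(s,y,a)=\sup_{u\in\mathcal U_a^w[s,T]}E\Big[\int_s^rL\big(t,X_{s,y}(t),\alpha(t),u(t)\big)\,dt+V\big(r,X_{s,y}(r),\alpha(r)\big)\Big].\tag{5}$$

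*Proof.* For $r=T$ this is the definition of $V$, so let $r<T$. Fix $u\in\mathcal U_a^w[s,T]$ and $\epsilon>0$. Write $X=X_{s,y}$ and $J(u)=J(s,y,a;u)$, and let $\bar J(u)$ be the expectation in (5). By uniqueness, $X=X_{r,X(r)}$ on $[r,T]$. Therefore
$$\bar J(u)-J(u)=E\big[V(r,X(r),\alpha(r))-R(r,X(r))\big].$$

Choose an $\mathcal F_r$-measurable $\xi$ with finitely many values and $\|X(r)-\xi\|_2\le\epsilon$. Partition $\Omega$ into events $A_1,\dots,A_m\in\mathcal F_r$ of positive probability such that $(\xi,\alpha(r))$ equals a constant $(x_k,a_k)$ on $A_k$. By Lemma 3.1, replacing $X(r)$ by $\xi$ changes the last expectation by at most $2\kappa\epsilon$. Lemma 3.3 then gives
$$\Big|\,\bar J(u)-J(u)-\sum_{k=1}^mP(A_k)\big[V(r,x_k,a_k)-J(r,x_k,a_k;u_{A_k})\big]\Big|\le2\kappa\epsilon.\tag{6}$$

Every bracket in (6) is nonnegative, because $u_{A_k}$ is admissible. Hence
$$J(u)\le\bar J(u)+2\kappa\epsilon.$$

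Now choose $v_k\in\mathcal U^w_{a_k}[r,T]$ with $J(r,x_k,a_k;v_k)\ge V(r,x_k,a_k)-\epsilon$, and let $\hat u$ be given by Lemma 3.4. By Lemma 3.2, its state on $[s,r]$ is $X\circ\pi$. So $\bar J(\hat u)=\bar J(u)$, and (6) applies to $\hat u$ with $\xi\circ\pi$ and the events $\pi^{-1}A_k$. This time every bracket is at most $\epsilon$. Hence
$$\bar J(u)=\bar J(\hat u)\le J(\hat u)+(2\kappa+1)\epsilon\le V(s,y,a)+(2\kappa+1)\epsilon.$$

Letting $\epsilon\downarrow0$ gives $J(u)\le\bar J(u)\le V(s,y,a)$. Taking the supremum over $u$ proves (5). ∎

## 4. A SIMPLE EXAMPLE

Another short proof might be sought by backward induction over piecewise constant controls. That method needs hypotheses beyond those of [1], because uniform continuity of $h$ does not imply its continuity in $L^2(\nu)$.

**Proposition 4.1.** *There are data satisfying (A1)-(A2) of [1] for which the supremum of $J$ over piecewise constant controls is strictly smaller than $V$.*

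*Proof.* Take a single regime, $N=K=T=1$, $U=[0,1]$, $f=g=L=0$, $\Psi=-|x|$ and $\nu(dz)=z^{-2}dz$. Let $\phi\not\equiv0$ be odd, continuous, bounded by $1$ and supported in $\{1\le|z|\le2\}$. With $\delta=|t-u|$, set
$$h(t,u,z)=\sqrt\delta\,\phi(z/\delta)\quad\text{if }\delta>0,\qquad h(t,t,z)=0.$$
The function $h$ is continuous and compactly supported on $[0,1]^2\times\mathbb R$, hence uniformly continuous. Moreover $\int h\,d\nu=0$, and $\int h^2d\nu=\gamma:=\int\phi^2d\nu>0$ whenever $u\ne t$. So (A1)-(A2) hold.

Start from $X(0)=0$. The control $u(t)=t$ gives $X\equiv0$, so the value is $0$. A piecewise constant control has $u(t)\ne t$ for almost every $t$, so $EX(1)^2=\gamma$. Kunita's inequality [10, Theorem 2.11] gives, for an absolute constant $c$,
$$EX(1)^4\le c\,E\Big[\Big(\iint h^2d\nu\,dt\Big)^2+\iint h^4d\nu\,dt\Big]\le c(\gamma^2+\gamma).$$
By Hölder's inequality, $E|X(1)|\ge\gamma^{3/2}\big(c(\gamma^2+\gamma)\big)^{-1/2}>0$ for every such control. ∎

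## 5. CONCLUSION AND OUTLOOK

The principle in [1] follows from a Lipschitz estimate and from the stability of weak controls under cutting and pasting along finite partitions. The law of the noise enters only through the Itô isometries and condition (1), so jumps and regime switches need no separate argument. As in [1], the intermediate time is deterministic. We have not treated stopping times, nor revisited the Hamilton-Jacobi-Bellman equation and the applications in [1].

## APPENDIX A. ON THE CHOICE OF FILTRATION

We first check that the joint condition (1) asks no more than the corresponding conditions on each noise separately.

**Lemma A.1.** *Suppose that $W$, $\eta$ and $\alpha$ are independent and that, relative to $\mathbb F$, they are respectively a Brownian motion, a Lévy process and a Markov chain with the prescribed laws. Then (1) holds.*

*Proof.* The conditional expectations, given $\mathcal F_t$, of $e^{\mathrm i\langle\lambda_1,W(t')\rangle}$, $e^{\mathrm i\langle\lambda_2,\eta(t')\rangle}$ and $I_{\{\alpha(t')=b\}}$ form three independent, bounded, $L^2$-continuous martingales. Condition (1) holds if their product is a martingale.

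For two such martingales $m,m'$ and a partition of a time interval, independence gives
$$E\Big|\sum\Delta m\,\Delta m'\Big|^2=\sum E|\Delta m|^2\,E|\Delta m'|^2,$$
which tends to $0$ with the mesh. Summation by parts shows that $mm'$ is a martingale. Apply this twice. ∎

The definition of weak controls in [1] allows any filtration, but the proof there uses the one generated by the noise. The theorem holds under that convention too. Call a control *natural* if $\mathbb F$ is the completed natural filtration of $Z=(Y,\alpha)$. Cutting need not preserve this property, and we make up for that by freezing the past, as in [8, 4].

**Proposition A.2.** *Under (H1)-(H2), Theorem 3.5 remains true when the suprema in (4) and (5) are both restricted to natural controls.*

*Proof.* We use two standard facts. The completed natural filtration of a Feller process is right-continuous [12, Chapter III, §2]. A process that is predictable for the usual augmentation of a filtration is indistinguishable, after the initial time, from one that is predictable for the original filtration [5, IV.78]. In particular, a natural control is a predictable functional of the path of $Z$.

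Let $V^\circ$ be the restricted value function. It is $\kappa$-Lipschitz by Lemma 3.1, so (6) holds with $V^\circ$ in place of $V$, including in the definition of $\bar J$. The proof of Theorem 3.5 then needs only the following two bounds.

*If $u$ and all $v_k$ are natural, then $J(\hat u)\le V^\circ(s,y,a)$.* Up to time $r$, the path of $\hat Z$ determines $Z$, and hence the events $A_k$. After time $r$, it determines $Z_k$ on $A_k$. So $\hat u$ is a predictable functional of $\hat Z$. Shrinking the filtration to the natural one preserves (1), and it preserves $J(\hat u)$ by Lemma 3.2 with the identity map.

*If $u$ is natural, then $J(r,x,b;u_A)\le V^\circ(r,x,b)$.* Let $Z^-$ be the path of $Z$ on $[s,r]$, and let $Z^+$ be the path of $(Y-Y(r),\alpha)$ on $[r,T]$. By (1) they are independent under $P(\cdot\,|A)$. Call their laws $P^-$ and $P^+$, and write $u(t)=\Phi(t,Z^-,Z^+)$ for $t>r$.

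Then $\Phi$ is a control on the product of the two path spaces under $P^-\otimes P^+$, with the first coordinate known at time $r$. The control $u_A$ copies it through the measure-preserving map $(Z^-,Z^+)$. For each fixed first coordinate $w$, the section $\Phi_w$ is a natural control under $P^+$.

Let $X$ be the solution for $\Phi$ started from $x$. Approximate its stochastic integrands by elementary ones for the unaugmented filtration, with summable squared $L^2$ errors. By Doob's inequality and Fubini's theorem, for $P^-$-almost every $w$, the $w$-sections of these integrands converge in $L^2$, and so do the sections of their integrals, uniformly in time. Taking sections commutes with elementary integration, and therefore with integration in the limit. Thus $X(w,\cdot)$ solves (2) for $\Phi_w$, and
$$J(r,x,b;u_A)=J(r,x,b;\Phi)=\int J(r,x,b;\Phi_w)\,P^-(dw)\le V^\circ(r,x,b).\qquad∎$$
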